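# Truthful Multi-Armed Bandit Mechanisms for Agents Who Care about $m$ Moments of Their Income

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines the cost of making a stochastic multi-armed bandit (MAB) procurement mechanism exactly truthful for foresighted agents with polynomial utility for money. There are $k$ agents with private costs and unknown qualities, and they bid once for $T$ rounds. Each maximizes the expectation of a private polynomial of degree at most $m$ in its income, whose slope is positive and varies by a factor of at most $T$. Thus $m=1$ is risk neutrality, and $m=2$ adds a concern for variance. The loss of a mechanism is its welfare regret plus its expected overpayment relative to VCG. Among ex-post individually rational mechanisms that pay no agent more than $9T$, we prove that the optimal worst-case loss is
$$\min\{\sqrt{mkT},\;k^{1/3}T^{2/3}\}$$
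up to a (large) power of $\ln T$. The mechanism attaining this rate does not know the agents' utilities. Its payments reproduce the moments of truthful payments that the center cannot compute. When costs and bids lie on a grid of inverse polynomial spacing, it also has loss $\tilde O(\sqrt{kT})$ while being exactly truthful for bounded families of analytic utilities. These include constant absolute and constant relative risk aversion over average income, with unknown bounded coefficients.

**Keywords:** Multi-armed Bandit, Mechanism Design, Risk Aversion, Moment Matching

## 1. INTRODUCTION

Suppose that a *center* buys a service from one of $k$ providers in each of $T$ rounds. The cost of a provider (an *agent*) is private, and its quality can be learned only by hiring it. A *MAB mechanism* has to learn the qualities and elicit the costs together. The difficulty lies in the payments. The truthful price for the best agent depends on the qualities of its rivals, and a good learning algorithm rarely hires those rivals.

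Two solutions are known, both first developed for pay-per-click auctions. (1) *Explore-then-commit* mechanisms are truthful for every realization of the randomness, and hence for every attitude to risk. Their regret is of order $T^{2/3}$, which is unavoidable for broad classes of deterministic mechanisms [4, 6]. (2) *Resampling* mechanisms reduce the regret to order $\sqrt T$ by paying rare and very large rebates [3]. Their guarantee is for risk neutral agents, and high variance is inherent in such black-box reductions [18]. Recent work on bandit procurement obtains either exact truthfulness at rate $T^{2/3}$ or, under a margin condition, approximate truthfulness at rate $\sqrt T$ [5].

Ghalme, Jain, Gujar and Narahari [10] argued that service providers are risk averse, so that high variance is a serious defect. Their Thompson sampling mechanisms have low regret and low variance, but are truthful only for myopic agents. They left foresighted agents to future work. This leads to the following questions.

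**Truthfulness under Risk Aversion.** An agent that dislikes variance may misreport in order to change the variance. Low variance therefore does not by itself give truthfulness. Dughmi and Peres [8] make any truthful-in-expectation mechanism truthful for risk averse agents by insuring them (see also [11]). Insurance requires the agent's expected payoff, and they point out that sampling it does not seem to suffice. In a MAB problem this payoff depends on the unknown qualities. Can any mechanism beat $T^{2/3}$ for risk averse agents?

**The Price of Each Moment.** An agent with polynomial utility of degree $m$ responds to the first $m$ moments of its income: mean, variance, skewness, and so on. These classes form a scale from risk neutrality to arbitrary preferences. How does the optimal loss grow along this scale?

### 1.1 Contributions

We answer both questions in the procurement model of [10], with a known horizon and one bid per agent. Consider ex-post individually rational mechanisms with payments at most $9T$ that are truthful for the class $\Phi_m$ of Definition 1. For all $2\le k\le T$ and $m\ge1$, their optimal worst-case loss $\mathcal L^*_m$ (regret plus overpayment) satisfies
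$$\Omega\!\left(\frac{\Psi}{\ln T}\right)\le \mathcal L^*_m\le O(\Psi\ln^{50}T),\qquad \Psi=\min\{\sqrt{mkT},\,k^{1/3}T^{2/3}\}.\tag{1}$$
Thus any fixed number of moments costs only logarithmic factors. Explore-then-commit becomes optimal only at $m\approx(T/k)^{1/3}$.

Our main contribution is the *moment matching mechanism*, MMM. We prove that (a) it is exactly truthful for $\Phi_m$, even for agents who know the outcome of every job in advance (Theorem 1); (b) together with explore-then-commit for large $m$, it attains the upper bound in (1) (Theorem 2); and (c) when costs lie on a grid of inverse polynomial spacing, it serves bounded families of analytic utilities with loss $\tilde O(\sqrt{kT})$ (Theorem 3).

We then prove the lower bound in (1) (Theorem 4). The same theorem shows that already for $m=2$, logarithmic regret on an easy instance is incompatible with worst-case loss $T^{1-\Omega(1)}$.

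Several ingredients come from earlier work. The allocation rule is a form of successive elimination [9], and monotone elimination appears in [3]. We use the payment formula of [15, 1], randomized multilevel estimation [17], and the device of mixing in a strictly truthful mechanism [16]. The lower bound uses the envelope theorem [14] and the observation of [6, 12] that the winner's price is hard to estimate. The new steps are the matching of moments under bandit feedback and the sharp dependence on $m$.

## 2. THE MODEL

There are $k$ agents and $T$ rounds, with $2\le k\le T$. Agent $i$ has an unknown quality $\mu_i\in[0,1]$ and a private cost $c_i\in[0,1]$ per job. It submits a bid $b_i\in[0,1]$. In each round the center gives a job to one agent and observes whether it succeeds. The $n$-th job of agent $i$ has outcome $X_{i,n}\sim\text{Bernoulli}(\mu_i)$, independently of all others. We call $X=(X_{i,n})$ the *outcome table*. After round $T$, agent $i$ has done $N_i$ jobs and is paid $P_i$. Allocations and payments may be randomized, and they may depend only on the bids and the observed outcomes. Table 1 gives the normalized quantities that we use.

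| Symbol | Meaning |
|---|---|
| $x_i=N_i/T$ | Share of the jobs given to agent $i$ |
| $u_i=(P_i-b_iN_i)/T$ | Rent: income per round if the bid is the true cost |
| $u_i+(b_i-c_i)x_i$ | True income per round |
| $v_i=\big(\mu_i-c_i-\max_{i'\ne i}(\mu_{i'}-c_{i'})\big)^+$ | Rent in the VCG auction with known qualities |

Table 1: Notation

Under truthful bids, the *welfare regret* and the *overpayment* are
$$\mathcal R=T\max_i(\mu_i-c_i)-\sum_i(\mu_i-c_i)\,\mathbb E N_i,\qquad \mathcal O=T\sum_i(\mathbb Eu_i-v_i)^+ .$$
The *loss* is $\mathcal L=\sup_{\mu,c}(\mathcal R+\mathcal O)$. Counting overpayment prevents the center from buying incentives with large side payments. VCG benchmarks for payments also appear in [6, 12]. Ours concerns expected payments only.

### 2.1 Some Definitions

An agent with *utility* $\varphi$ maximizes $\mathbb E\varphi(u_i+(b_i-c_i)x_i)$. It is foresighted, since it evaluates its income over the whole horizon.

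DEFINITION 1. *($m$-Moment Agent) Let $\Phi_m$ be the set of polynomials $\varphi$ of degree at most $m$ with $1\le\varphi'\le T$ on $[-2,9]$. An $m$-moment agent has a utility in $\Phi_m$. It is risk averse if $\varphi$ is concave on $[-2,9]$.*

Utilities can be rescaled, so the condition on $\varphi'$ says that marginal utility is positive and varies by a factor of at most $T$.

#### 2.1.1 Assumptions in the Model

(1) The horizon is known, costs are constant, and each agent bids once. (2) Payments are settled at the end. (3) The center knows $m$. It does not know the agents' utilities or their beliefs about $\mu$, and it does not ask for them.

### 2.2 Game Theoretic Properties

DEFINITION 2. *(**$\Phi$-DSIC**) A mechanism is dominant strategy incentive compatible for a class $\Phi$ of utilities if, for all $\varphi\in\Phi$, $\mu$, $i$, $c_i$ and $b_{-i}$, the bid $b_i=c_i$ maximizes $\mathbb E\varphi(u_i+(b_i-c_i)x_i)$.*

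Averaging over $\mu$ gives truthfulness under every prior on the qualities.

DEFINITION 3. *(**Admissible**) A mechanism is admissible if $u_i\ge0$ (ex-post individual rationality) and $P_i\le9T$ always hold for all $i$.*

In an admissible mechanism every income lies in $[-1,9]$. The constant 9 is chosen for convenience.

## 3. PROPOSED MECHANISM: MMM

We first define a *reference mechanism*. It has low loss and is truthful for every realization, but its payments depend on unobserved outcomes. MMM keeps its allocation and replaces its payments by computable ones.

We use two classical facts about a polynomial $p$ of degree at most $n$ [7].

- *Markov's inequality.* If $|p|\le1$ on an interval of length $\lambda$, then $|p'|\le2n^2/\lambda$ there.
- *Bernstein's growth bound.* If $|p|\le1$ on $[-1,1]$, then $|p(z)|\le(|z|+\sqrt{1+|z|^2})^n\le e^{n|z|}$ for all complex $z$.

Constants in $O(\cdot)$ are absolute unless stated otherwise.

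### 3.1 Elimination Based Allocation Rule

Let $r=\lceil10\log_2T\rceil$ and $\Lambda=\lceil18\ln T\rceil$. Let $K=4^\kappa$ be the least power of 4 with $K\ge r^{12}$. MMM is defined when
$$T\ge T_0\quad\text{and}\quad 64\,m^3k\Lambda K^{12}\le T,\tag{2}$$
where $T_0$ is a sufficiently large absolute constant. The proof of Theorem 2 handles the remaining cases.

Put $n_j=\Lambda4^j$. Let $J$ be the largest integer with $h:=kn_J/T\le1/(mK^4)$, and let $\varepsilon=2^{-J}$. Then $h>1/(4mK^4)$ and $\varepsilon^2=k\Lambda/(hT)$. With (2), this gives
$$\varepsilon\le h\le \frac1{mK^4},\qquad \varepsilon T\le2K^2\sqrt{\Lambda mkT}.\tag{3}$$
For $\ell\ge0$ put $D_\ell=4^\ell\varepsilon/h$. Let $L$ be the largest integer with $D_L\le16K$. Then $0\le L\le J\le r$.

**Estimates.** Let $\hat\mu_{i,j}$ be the mean of $X_{i,1},\dots,X_{i,n_j}$. Set $\theta_{i,1}=\hat\mu_{i,1}$. For $2\le j\le J$, let $\theta_{i,j}$ be the point of $[\theta_{i,j-1}-2^{-j},\theta_{i,j-1}+2^{-j}]$ closest to $\hat\mu_{i,j}$. These numbers are functions of the table, whether or not they are observed. For every table,
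$$\theta_{i,j}\in[0,1],\qquad|\theta_{i,j}-\theta_{i,J}|\le2^{-j}.\tag{4}$$
The *leader* $w$ maximizes $\theta_{i,J}-b_i$. All ties are broken by index. Define the *gaps* and the *lead* by
$$\gamma_i=(\theta_{w,J}-b_w)-(\theta_{i,J}-b_i),\qquad \Delta=\min_{i\ne w}\gamma_i .$$
They depend only on $(b,X)$.

**Main branch (probability $1-1/T$).** Draw a *seed* with the following three parts.

- A *level* $\ell\in\{0,\dots,L\}$, with probability $q_\ell$ proportional to $4^{-\ell}$. Thus $\frac344^{-\ell}\le q_\ell\le4^{-\ell}$.
- Given $\ell$, independent *handicaps* $\xi_1,\dots,\xi_k$, uniform on $[0,K^2hD_\ell]$. They are at most $16/K\le1/2$.
- An independent fraction $\zeta$, uniform on $\{h,2h,\dots,Kh\}$.

Put $S_{i,j}=\theta_{i,j}-b_i-\xi_i$ and $W_j=4^{J-j}D_\ell$. Let $A_1$ contain all agents, and let
$$A_{j+1}=\{i: S_{i,j}\ge\max_{i'}S_{i',j}-W_j\},\qquad j=1,\dots,J.\tag{5}$$
In phase $j=1,\dots,J$, each agent of $A_j$ is hired until it has done $n_j$ jobs. This exploration takes at most $hT$ rounds. The agents are then ranked by $S_{i,J}$. If the *runner-up* is within $D_\ell/100$ of the *winner*, it gets $\zeta T$ further jobs. The winner gets all remaining jobs.

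**Posted price branch (probability $1/T$).** Draw independently and uniformly an agent $i$, a price $\pi\in[0,9]$, and one of the shares $\bar x_1=\lceil T/2\rceil/T$ and $\bar x_2=\lceil3T/4\rceil/T$. If $b_i\le\pi$, agent $i$ gets that share. Otherwise it gets no job. The other jobs are divided evenly among the other agents in a fixed way.

The next lemma allows bids in $[0,3]$, because the payment formula uses hypothetical bids above 1.

LEMMA 1. *Fix a table and a seed of level $\ell$.*

1. *If $\gamma_i\le0.99W_j$ then $i\in A_{j+1}$. If $i\in A_{j+1}$ then $\gamma_i\le1.01W_j$. The main branch can be run using only observed outcomes.*
2. *Agent $i$ does at most $n_J\min\{1,5D_\ell/\gamma_i\}$ exploration jobs.*
3. *The share $x_i$ is nonincreasing in $b_i$.*

PROOF. (1) By (4), $\max_{i'}S_{i',j}-S_{i,j}$ differs from $\gamma_i$ by at most $2^{1-j}+K^2hD_\ell$. Since $2^{-j}\le hW_j$, this is at most $(2+K^2)hW_j\le W_j/100$. The two implications follow. As $W_{j-1}=4W_j$, they give $A_{j+1}\subseteq A_j$. The maximizer in (5) belongs to $A_{j+1}$, so (5) can be evaluated within $A_j$, where the scores are known. The winner and any runner-up within $D_\ell/100$ belong to $A_{J+1}$.

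(2) Suppose the last phase of $i$ is $j+1\ge2$. Then $\gamma_i\le1.01\cdot4^{J-j}D_\ell$, so $n_{j+1}=4^{j+1-J}n_J\le5n_JD_\ell/\gamma_i$. If its last phase is 1, use $n_1=4\varepsilon^2n_J$, $\gamma_i\le4$ and $D_\ell\ge\varepsilon/h$.

(3) As $b_i$ rises, $i$ can only leave the sets $A_j$, its rivals can only join them, and its rank can only worsen. While $i$ wins, it gets every job except its rivals' exploration and the possible award to the runner-up. Both of these are nondecreasing, and $x_i>1/2$. Once $i$ loses, it gets its own exploration and the possible award. Both of these are nonincreasing, and $x_i\le(K+1)h<1/2$. □

### 3.2 The Reference Mechanism

In the main branch, with the table and seed fixed, define the *reference rent*
$$u_i^\circ=\int_{b_i}^3x_i(z,b_{-i})\,dz .$$
In the posted price branch, $u^\circ$ is the rent that results from paying $\pi$ per job to the drawn agent and 1 per job to the others.

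PROPOSITION 1. *Fix a table, an agent $i$ and $b_{-i}$. In the reference mechanism, bidding $b_i$ instead of $c_i$ lowers the expected utility of an $m$-moment agent by at least $(b_i-c_i)^2/(36kT)$.*

PROOF. In the main branch the misreport lowers income by $\int_{c_i}^{b_i}(x_i(z)-x_i(b_i))\,dz$, which is nonnegative by Lemma 1(3). In the other branch it matters only if $i$ is drawn and $\pi$ lies between $b_i$ and $c_i$. It then lowers income by at least $|\pi-c_i|/2$. So income never rises, and its expectation falls by at least $\frac1{kT}\cdot\frac19\cdot\frac{(b_i-c_i)^2}4$. Finally, $\varphi'\ge1$. □

Let $g_i=S_{i,J}-\max_{i'\ne i}S_{i',J}$ be the signed margin of agent $i$.

LEMMA 2. *For every table and every seed of level $\ell$, $\ \sum_i|u_i^\circ-g_i^+|=O(KhD_\ell)$.*

PROOF. Agent $i$ wins at bids below $b_i+g_i$, and $b_i+g_i<3$. Hence
$$|u_i^\circ-g_i^+|\le\int_{b_i}^3\big|x_i(z)-\mathbb 1\{i\text{ wins at }z\}\big|\,dz.$$
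Let $\delta\le5$ be the absolute margin of $i$ at bid $z$. Handicaps are smaller than $D_\ell$. So by Lemma 1(2), exploration contributes at most $h\min\{1,6D_\ell/\delta\}$ to the integrand where $i$ wins, and at most $1/k$ times this where $i$ loses. The integral of $h\min\{1,6D_\ell/\delta\}$ over $[0,5]$ is $O(rhD_\ell)$. Only the actual winner can win at a higher bid, so exploration contributes $O(rhD_\ell)$ in total.

The award $\zeta\le Kh$ matters only when $\delta\le D_\ell/100$, and only for the actual winner and runner-up. It contributes $O(KhD_\ell)$. □

### 3.3 What the Center Can Compute

A quantity is *computable* in a run if a fixed formula obtains it from the bids, the seed and the observed outcomes.

LEMMA 3. *In a run of level $\ell$, the rent $u_i^\circ$ is computable for each $i\ne w$. If $\Delta\le D_\ell$, then $(u_w^\circ,x_w)$ is computable for every seed of level at most $\ell$.*

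PROOF. Consider a hypothetical run on the same table, with any seed of level at most $\ell$, in which one agent weakly raises its bid. Mark its quantities with primes. The top score $\max_i(\theta_{i,J}-b_i)$ is unchanged if that agent is not $w$. It falls by at most $\Delta$ if that agent is $w$. In both cases of the lemma, therefore, $\gamma_i\le\gamma_i'+D_\ell$ for all $i$.

By Lemma 1(1), $i\in A'_{j+1}$ implies $\gamma_i\le1.01W_j+D_\ell\le2.01W_j$, and hence $i\in A_j$. So $A'_{j+1}$ is obtained by evaluating (5) within $A_j$, where $\theta_{i,j}$ has been observed. These sets and the final scores on $A'_{J+1}$ determine the hypothetical allocation. Integrating over the raised bid gives the reference rent. □

The only problem is thus the leader's rent when the lead is large for the level. We next define a scale for the lead on which all levels agree. Let $M_j$ be the difference between the two largest of the numbers $\theta_{i,j}-b_i$. By (4),
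$$|M_{J-t}-\Delta|\le2^{t+1}\varepsilon\le D_t/1000\qquad(0\le t<J).\tag{6}$$
Let the *scale* $s$ be the largest $t\in\{1,\dots,J-1\}$ with $M_{J-t}>D_t/8$. Put $s=0$ if there is none. For $0\le t\le s$ put $\Delta_t=M_{J-s+t}$, so that
$$|\Delta_t-\Delta|\le2^{s-t+1}\varepsilon .\tag{7}$$

LEMMA 4. *We have $\Delta\le D_s$, and $s$ is computable at every level. If $s\ge1$, then $\Delta\ge D_s/9$ and $s+\kappa\le L$. In that case $w$ is computable at every level, and $\Delta_t$ is computable at all levels $\ell\ge t$.*

PROOF. Since $M_j\le2$ and $D_0\le1$, we have $D_s<16$. This gives $s+\kappa\le L$. It also gives $4^s<2^J$, so $s+1\le J-1$. The test therefore fails at $t=s+1$, and (6) gives $\Delta\le D_s$. If $s\ge1$, the test succeeds at $t=s$. Then (6) gives $\Delta\ge D_s/9$, and by (4) the maximizer of $\theta_{i,J-s}-b_i$ is $w$.

Now take a run of level $\ell$ and put $j=J-t$. Suppose $\theta_{i,j}-b_i$ is within $3D_{\ell+t}$ of the largest such number. Then $\gamma_i\le3.01D_{\ell+t}$, so $i\in A_j$ by Lemma 1(1). Hence the maximizer and $\min\{M_{J-t},3D_{\ell+t}\}$ are computable. This decides every test in the definition of $s$. It also gives $M_{J-t}$ itself when $\ell+t\ge s$, because then $M_{J-t}<3D_{\ell+t}$ by (6). □

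### 3.4 MAB Mechanism: MMM

Fix $(b,X)$. If $s=0$, MMM pays the reference rents, which are computable by Lemmas 3 and 4. Assume now that $s\ge1$. MMM changes only the rent of $w$, in three steps that use disjoint parts of the probability space. Everywhere else the reference rent is computable by the same lemmas.

> **Algorithm 1: MECHANISM MMM**
>
> **Allocate** by the rule of Section 3.1.
>
> **Set** $u_i=u_i^\circ$, with the following exceptions for $i=w$ when $s\ge1$.
> 1. At levels $\ell\le s$, use the estimate (8), which matches the mean.
> 2. At level $s+\kappa$, redraw the rent as in Lemma 5, which matches all joint moments of $(u_w,x_w)$ up to degree $r$.
> 3. If $w$ is drawn in the posted price branch and $b_w\le\pi$, redraw the rent as in Step 3, which makes the first-order incentive conditions exact.
>
> **Pay** $P_i=b_iN_i+Tu_i$.

We drop the subscript $w$. In Steps 1 and 2, expectations are conditional on the main branch. We use the coordinates
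$$\alpha=\frac{u-\Delta}{a},\qquad\alpha^\circ=\frac{u^\circ-\Delta}{a},\qquad\beta=\frac{1-x}{Kh},\qquad\text{where } a=K^3hD_s=K^34^s\varepsilon .$$

**Step 1: Matching the mean.** At level $\ell\le s$, pay the rent $u^{(\ell)}$ defined by
$$u^{(0)}=\Delta_0,\qquad u^{(\ell)}=\Delta_0+\frac{\Delta_\ell-\Delta_{\ell-1}}{q_\ell}\ \ (0<\ell<s),\qquad \sum_{\ell\le s}q_\ell u^{(\ell)}=\mathbb E[u^\circ\mathbb 1\{\ell\le s\}].\tag{8}$$
The last equation defines $u^{(s)}$. By Lemmas 3 and 4, each $u^{(\ell)}$ is computable at level $\ell$.

PROPOSITION 2. *At each level $\ell\le s$, $\ |\alpha|+|\alpha^\circ|+|\beta|=O(2^{\ell-s}r/K)$.*

PROOF. We have $|g_w-\Delta|\le K^2hD_\ell$. Lemma 2 gives $|u^\circ-\Delta|=O(K^24^\ell\varepsilon)$, which bounds $\alpha^\circ$.

Since $\Delta\ge D_s/9$, agent $w$ wins by more than $D_\ell/100$, so its rivals get only exploration jobs. Lemma 1(2) gives $1-x\le45h4^{\ell-s}$, which bounds $\beta$.

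For $\ell<s$, (7) gives $|u^{(\ell)}-\Delta|=O(2^{s+\ell}\varepsilon)$, which bounds $\alpha$. For $\ell=s$, telescoping and (7) give
$$\sum_{\ell<s}q_\ell(u^{(\ell)}-\Delta)=(\Delta_{s-1}-\Delta)-(\Delta_0-\Delta)\sum_{\ell\ge s}q_\ell=O(\varepsilon).$$
Also $\mathbb E[|u^\circ-\Delta|\mathbb 1\{\ell\le s\}]=O(rK^2\varepsilon)$. So (8) implies $|u^{(s)}-\Delta|=O(rK^24^s\varepsilon)=O(ra/K)$. □

**Step 2: Matching low moments.** Step 1 distorts the higher moments. At level $s+\kappa$ the center can compute this distortion. The random handicaps and award spread out $(u^\circ,x)$ there, and we show that the spread is enough to cancel it.

LEMMA 5. *At level $s+\kappa$, one can draw $\alpha$ from a computable distribution on $[-2,2]$, depending on $x$, so that*
$$\mathbb E\,p(u,x)=\mathbb E\,p(u^\circ,x)\quad\text{for all polynomials $p$ of total degree at most $r$.}$$

PROOF. We work with polynomials in $(\alpha,\beta)$. The distortion from Step 1 is the linear functional
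$$\mathcal E_1(p)=\mathbb E\big[(p(\alpha,\beta)-p(\alpha^\circ,\beta))\mathbb 1\{\ell\le s\}\big].$$
Write $\mathbb E^*$ for expectation given level $s+\kappa$. The variable $\beta$ takes finitely many values. As the conditional laws of $\alpha$ range over all distributions on $[-2,2]$, the functionals $p\mapsto\mathbb E^*[p(\alpha,\beta)-p(\alpha^\circ,\beta)]$ form a compact convex set in a finite-dimensional space. We need this set to contain $-\mathcal E_1/q_{s+\kappa}$. By the separation theorem, it suffices to show for each $p$ that
$$\mathbb E^*\Big[\max_{|\alpha|\le2}p(\alpha,\beta)-p(\alpha^\circ,\beta)\Big]\ge\frac{|\mathcal E_1(p)|}{q_{s+\kappa}}.\tag{9}$$
We prove (9) conditionally on the rivals' handicaps.

*The reference point is nearly uniform on a square.* At this level $D_{s+\kappa}=KD_s$, and handicaps are uniform on $[0,a]$, where $a\le D_s/K$. Thus $g_w=\Delta+a\alpha_0-\xi_w$, where $\alpha_0\in[0,1]$ is fixed by the conditioning. In particular $0<g_w\le D_{s+\kappa}/100$. So $w$ wins and the runner-up receives the award. By Lemma 2,
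$$\alpha^\circ=\alpha_0-\xi_w/a+O(1/K),\qquad\beta=\zeta/(Kh)+O(1/K).$$
Hence $(\alpha^\circ,\beta)$ can be coupled to lie within $O(1/K)$ of a uniform point of $Q=[\alpha_0-1,\alpha_0]\times[0,1]$. All distances here are in the maximum norm.

Let $Q^+$ be the square of points within $1/(48r^2)$ of $Q$. It contains $(\alpha^\circ,\beta)$. Since $Q$ contains the origin, $Q^+$ also contains all the points in Proposition 2. On $Q^+$ define
$$F(\alpha,\beta)=\max_{\alpha':(\alpha',\beta)\in Q^+}p(\alpha',\beta)-p(\alpha,\beta)\ge0,\qquad \omega=\max_{Q^+}F .$$
Subtracting $p(0,\beta)$ from $p$ changes neither $F$ nor $\mathcal E_1(p)$. So we may assume $|p|\le\omega$ on $Q^+$. By Markov's inequality, the first partial derivatives of $p$ are then at most $2r^2\omega$ in absolute value on $Q^+$, and the second ones are at most $4r^4\omega$.

*Left side of (9).* The function $F$ is $6r^2\omega$-Lipschitz. So $F\ge\omega/2$ within distance $1/(12r^2)$ of a maximizer. With probability at least $(24r^2)^{-2}$, the uniform point lies within $1/(24r^2)$ of a fixed point of $Q$ nearest to that maximizer. Then $F(\alpha^\circ,\beta)\ge\omega/2$. The left side is therefore at least $\omega/(1152r^4)$.

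*Right side of (9).* The functional $\mathcal E_1$ vanishes on $1$ and $\beta$, and by (8) also on $\alpha$. Taylor's theorem at the origin and Proposition 2 give
$$|\mathcal E_1(p)|=O\Big(r^4\omega\sum_{\ell\le s}4^{-\ell}\cdot4^{\ell-s}\frac{r^2}{K^2}\Big)=O\Big(\frac{r^7\omega}{4^sK^2}\Big).$$
Since $q_{s+\kappa}\ge\frac34 4^{-s}/K$, the right side is $O(r^7\omega/K)=O(\omega/r^5)$. This proves (9) for $T\ge T_0$.

By Lemmas 3 and 4, both $\mathcal E_1$ and the law of $(\alpha^\circ,\beta)$ are computable at level $s+\kappa$, whatever the rest of the seed. The center selects a solution by a fixed rule applied to these data. □

**Step 3: Removing the remaining first-order error.** Expectations now cover both branches. Let $\mathcal P$ be the space of polynomials $F(u,x)$ of degree at most $m$ in each variable. Let $\|F\|$ be the maximum of $|F|$ on $[0,4]\times[0,2]$. Let $\mathcal E_2(F)=\mathbb E[F(u,x)-F(u^\circ,x)]$ be the error after Steps 1 and 2.

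PROPOSITION 3. *For $F\in\mathcal P$, $\ |\mathcal E_2(F)|\le16\cdot2^{-r}\|F\|$.*

PROOF. On the levels where rents were changed, $|\alpha|,|\alpha^\circ|,|\beta|\le2$. By (3) and $\Delta\ge D_s/9$, both $(u,x)$ and $(u^\circ,x)$ then have the form $(\Delta(1+y),1+y')$ with $|y|,|y'|\le1/(4m)$.

As $\Delta\le2$, the polynomial $F(\Delta(1+y),1+y')$ is bounded by $\|F\|$ on $[-1,1]^2$. By Bernstein's growth bound in each variable, it is bounded by $e^2\|F\|$ for complex $|y|,|y'|\le1/m$. By Cauchy's estimate, each coefficient of total degree $n$ is at most $e^2m^n\|F\|$ in absolute value. At our points, the terms of degree above $r$ therefore sum to at most
$$e^2\|F\|\sum_{n>r}(n+1)4^{-n}\le8\cdot2^{-r}\|F\|.$$
The terms of degree at most $r$ contribute nothing to $\mathcal E_2$, by Lemma 5. □

For $\nu\in\{1,2\}$, let $\lambda_\nu(x)$ be the affine function that equals 1 at $\bar x_\nu$ and 0 at the other posted share. Then $\|\lambda_\nu\|=O(1)$. Let $\chi_0,\chi_1,\dots$ be the orthonormal Legendre polynomials on $[0,4]$. They satisfy $|\chi_n|\le\sqrt{(2n+1)/4}$ there. Put
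$$\psi_\nu(u)=\sum_{n=1}^m\mathcal E_2(\chi_n\lambda_\nu)\,\chi_n(u).$$
Shares have not been changed, so $\mathcal E_2(\lambda_\nu)=0$. Hence, for every polynomial $f(u)$ of degree at most $m$,
$$\int_0^4\psi_\nu=0,\qquad\int_0^4f\psi_\nu=\mathcal E_2(f\lambda_\nu),\qquad\max_{[0,4]}|\psi_\nu|=O(m^22^{-r}).\tag{10}$$

Consider the event that the posted price branch draws $w$ and $\bar x_\nu$, that $b_w\le\pi$, and that $u^\circ=\bar x_\nu(\pi-b_w)\le4$. Since $\bar x_\nu(9-b_w)\ge4$, the law of $u^\circ$ restricted to this event has constant density $1/(18kT\bar x_\nu)$ on all of $[0,4]$. On this event MMM redraws the rent so that its density becomes
$$\frac1{18kT\bar x_\nu}-\psi_\nu(u).$$
By (10) this density is positive and has the same total mass. It is computable, because every agent does at least $n_J$ jobs whenever the drawn agent's bid is at most $\pi$. The center then knows every $\theta_{i,j}$, and hence $w$, $s$ and $\psi_\nu$.

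This completes the definition of MMM.

LEMMA 6. *For every $(b,X)$ and every agent $i$, the functional $\mathcal E(F)=\mathbb E[F(u_i,x_i)-F(u_i^\circ,x_i)]$ satisfies $|\mathcal E(F)|=O(m^22^{-r})\|F\|$ on $\mathcal P$. It vanishes on those $F\in\mathcal P$ that are affine in $x$.*

PROOF. If $s=0$ or $i\ne w$, then $\mathcal E=0$. Otherwise
$$\mathcal E(F)=\mathcal E_2(F)-\sum_\nu\int_0^4F(u,\bar x_\nu)\psi_\nu(u)\,du.$$
The bound follows from Proposition 3 and (10). If $F$ is affine in $x$, then $F=\sum_\nu F(u,\bar x_\nu)\lambda_\nu(x)$, and (10) gives $\mathcal E(F)=0$. □

### 3.5 Properties of MMM

THEOREM 1. *Under (2), MMM is admissible and $\Phi_m$-DSIC. More strongly, for every outcome table, $b_{-i}$ and $\varphi\in\Phi_m$, bidding $b_i$ instead of $c_i$ lowers expected utility by at least $(b_i-c_i)^2/(40kT)$.*

PROOF. Reference rents are nonnegative and give payments of at most $9T$. The rents of Steps 1 and 2 lie within $\Delta/4$ of $\Delta$, and those of Step 3 lie in $[0,4]$. So MMM is admissible.

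Let $d=b_i-c_i$. By Taylor's formula,
$$\varphi(u+dx)=\varphi(u)+dx\,\varphi'(u)+d^2H(u,x),\qquad H(u,x)=x^2\int_0^1(1-t)\varphi''(u+tdx)\,dt .$$
Here $H\in\mathcal P$. Markov's inequality gives $|\varphi''|\le m^2T$ on $[-2,9]$, so $\|H\|\le2m^2T$. The first two terms are affine in $x$. By Lemma 6, the expected utilities of the bid $b_i$ in MMM and in the reference mechanism differ by
$$d^2|\mathcal E(H)|=O(m^4T2^{-r})\,d^2=O(T^{-5})\,d^2.$$
In particular they agree for the truthful bid. The claim now follows from Proposition 1 and $k\le T$. Averaging over the table gives $\Phi_m$-DSIC. □

THEOREM 2. *For all $2\le k\le T$ and $m\ge1$, there is an admissible $\Phi_m$-DSIC mechanism with*
$$\mathcal L=O\big(\min\{\sqrt{mkT},\,k^{1/3}T^{2/3}\}\ln^{50}T\big).$$

PROOF. **Case 1: (2) holds.** We use MMM. The minimum equals $\sqrt{mkT}$ in this case. By Lemma 6, $\mathbb Eu_i=\mathbb Eu_i^\circ$, so $\mathcal O\le T\,\mathbb E\sum_i(u_i^\circ-v_i)^+$. The posted price branch contributes $O(1)$ to both terms of the loss.

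By Hoeffding's inequality and a union bound, $|\hat\mu_{i,j}-\mu_i|\le2^{-j}/3$ for all $i,j$ with probability at least $1-2T^{-2}$. The complementary event contributes $O(1)$, using Lemma 2 for the rents. On the good event no estimate is clipped, so $|\theta_{i,J}-\mu_i|\le\varepsilon/3$. A job given to $i$ then has regret at most $\gamma_i+\varepsilon$.

Fix a level $\ell$. By Lemma 1(2), the gaps of the exploration jobs sum to at most $5hD_\ell T$. The winner has gap at most $K^2hD_\ell$. The award consists of at most $KhT$ jobs, each with gap at most $D_\ell$. So the regret is $O(K^2hD_\ell T)$.

At most one agent has $g_i>0$, and it satisfies $g_i\le v_i+\varepsilon+K^2hD_\ell$. Lemma 2 then gives $\sum_i(u_i^\circ-v_i)^+=O(K^2hD_\ell)$. Since $q_\ell hD_\ell\le\varepsilon$, summing over levels and using (3) gives
$$\mathcal L=O(rK^2\varepsilon T)=O(rK^4\sqrt{\Lambda mkT})=O(\sqrt{mkT}\ln^{50}T).$$

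**Case 2: (2) fails.** We use explore-then-commit [4, 6]. Hire each agent $n=\lfloor(T/k)^{2/3}\rfloor$ times at price 1, and let $\hat\mu_i$ be the empirical means. Give the remaining jobs to the maximizer $i$ of $\hat\mu_i-b_i$, at price $\hat\mu_i-\max_{i'\ne i}(\hat\mu_{i'}-b_{i'})$. This mechanism is admissible and truthful for every realization. Its loss is
$$O\big(kn+T\sqrt{\ln(2k)/n}\big)=O\big(k^{1/3}T^{2/3}\sqrt{\ln T}\big).$$
The failure of (2) gives $k^{1/3}T^{2/3}=\sqrt{kT}\,(T/k)^{1/6}=O(K^2\Lambda^{1/6}\sqrt{mkT})$. The bound follows. □

Strict truthfulness lets us go beyond polynomials. For $\rho,\Gamma>0$, let $\mathcal H(\rho,\Gamma)$ be the class of utilities with $\varphi'\ge1$ on $[-2,9]$ that extend holomorphically to the complex $\rho$-neighbourhood of $[-2,9]$, with $|\varphi|\le\Gamma$ there.

THEOREM 3. *Fix $\rho$ and $\Gamma$. Suppose that costs and bids are restricted to a subset of $[0,1]$ whose points are at least $\eta\in(0,1]$ apart. Then there is an admissible $\mathcal H(\rho,\Gamma)$-DSIC mechanism with*
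$$\mathcal L=O_{\rho,\Gamma}\big(\sqrt{kT\ln(T/\eta)}\,\ln^{50}T\big).$$

PROOF. In this proof constants may depend on $\rho$ and $\Gamma$. By Bernstein's approximation theorem [7], a bounded holomorphic function on a fixed neighbourhood of an interval is approximated on that interval by polynomials, with error decaying geometrically in the degree. Apply this to $\varphi'$ and integrate. We obtain a polynomial $p$ of degree at most $m$ with $|\varphi-p|+|\varphi'-p'|\le C_1e^{-m/C_1}$ on $[-2,9]$.

Choose $m=O(\ln(T/\eta))$ so that this error is below $\eta^2/(200kT)$. If (2) fails, or if $T$ is below a suitable constant, use explore-then-commit, which is truthful for every increasing utility. Otherwise $2p\in\Phi_m$, and we use MMM. By Theorem 1, every misreport lowers $\mathbb E\varphi$ by at least $\eta^2/(80kT)-2\eta^2/(200kT)>0$. The loss bound follows as in Theorem 2. □

**Note:** For each constant $C\ge3$, a single class $\mathcal H(\rho,\Gamma)$ contains the following utilities, up to positive affine rescaling:

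- those with $\varphi'(y)=e^{-\sigma y}$ and $0\le\sigma\le C$ (constant absolute risk aversion);
- those with $\varphi'(y)=(y+y_0)^{-\sigma}$, $0\le\sigma\le C$ and background wealth $3\le y_0\le C$ (constant relative risk aversion).

If money has a smallest unit, even one as small as $T^{-100}$, one mechanism is exactly truthful for all these agents with loss $\tilde O(\sqrt{kT})$.

## 4. A MATCHING LOWER BOUND

We now show that the factor $\sqrt m$ is necessary. Truthfulness forces the first $m$ moments of the rent to be close to those of the VCG rent. A Chebyshev polynomial of the rent then detects small changes in the quality of a rival. This is possible only if that rival is hired often.

Throughout this section, put $R=\max\{\mathcal L,1\}$ and $B=7(R/T)\ln T$.

LEMMA 7. *Let $m\ge2$, and let an admissible mechanism be DSIC for the concave members of $\Phi_m$. Fix $\mu$ and truthful bids of agents $2,\dots,k$ such that $\tau=\mu_1-\max_{i\ne1}(\mu_i-c_i)\in[0,1]$. If agent 1 bids 0, then every polynomial $f$ of degree at most $m$ satisfies*
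$$|\mathbb Ef(u_1-\tau)-f(0)|\le B\max_{[-9,9]}|f'| .$$

PROOF. Let $u(c)$ and $x(c)$ be the rent and share of agent 1 at bid $c$. For concave $\varphi\in\Phi_m$, put $V(b,c)=\mathbb E\varphi(u(b)+(b-c)x(b))$. Then $V(c,c)=\max_bV(b,c)$ is Lipschitz in $c$. The function $c'\mapsto V(c',c')-V(c,c')$ is minimized at $c'=c$. So for almost every $c$,
$$\frac d{dc}\mathbb E\varphi(u(c))=-\mathbb E[\varphi'(u(c))\,x(c)].\tag{11}$$
This identity is linear in $\varphi$. The concave members of $\Phi_m$ include all small perturbations of $\frac32y-\frac1{80}y^2$ by polynomials of degree at most $m$. So the Lipschitz property and (11) hold for every polynomial of degree at most $m$.

Put $e(c)=u(c)-(\tau-c)^+$. Expand $f(e(c))$ in powers of $u(c)$, and apply (11) and the product rule. For almost every $c$,
$$\frac d{dc}\mathbb Ef(e(c))=-\mathbb E\big[f'(e(c))\,(x(c)-\mathbb 1\{c<\tau\})\big].$$
The regret at cost $c$ is at least $T|c-\tau|\,\mathbb E|x(c)-\mathbb 1\{c<\tau\}|$. Hence
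$$|\mathbb Ef(e(0))-\mathbb Ef(e(1))|\le\max|f'|\int_0^1\min\Big\{1,\frac R{T|c-\tau|}\Big\}dc\le\frac{2R(1+\ln T)}T\max|f'| .$$
At cost 1 the VCG rent is zero. So $e(1)=u(1)\ge0$ and $\mathbb Eu(1)\le R/T$, which gives $|\mathbb Ef(e(1))-f(0)|\le(R/T)\max|f'|$. Adding the two bounds proves the lemma. □

Let the *easy instance* have all qualities $1/2$, with $c_1=0$ and all other costs $1/2$. Every suboptimal agent then has gap $1/2$. Let $\mathcal R_0$ be the regret on this instance.

THEOREM 4. *For all $2\le k\le T$ and $m\ge1$, every admissible mechanism that is DSIC for the concave members of $\Phi_m$ has*
$$\mathcal L=\Omega\big(\min\{\sqrt{mkT},\,k^{1/3}T^{2/3}\}/\ln T\big).$$
*If $m\ge2$ and $B\le1/40$, then moreover*
$$\mathcal R_0=\Omega\Big(\frac kB\min\Big\{m,\frac1B\Big\}\Big).\tag{12}$$

PROOF. We first prove (12). On the easy instance, some $i\ne1$ has $\mathbb EN_i\le2\mathcal R_0/(k-1)$. Form a second instance by raising $\mu_i$ by $\sigma=10B\le1/4$, and mark it with primes. The values of $\tau$ in the two instances are $1/2$ and $1/2-\sigma$.

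Let $n$ be the largest odd integer not exceeding $\min\{m/2,1/B\}$. It is at least a third of this minimum. Put
$$G(y)=\sin\big(n\arcsin(y/20)\big).$$
Up to sign, this is the Chebyshev polynomial of degree $n$ evaluated at $y/20$. On $[-10,10]$ we have $|G|\le1$ and $|G'|\le n/17$. Since $n\sigma\le10$, we also have $n\sigma/32\le G(\sigma)\le n\sigma/17$.

Let $Z=G(1/2-u_1)$. Both $Z$ and $Z^2$ are polynomials of degree at most $m$ in $u_1$. Lemma 7 on the two instances, together with $nB\le1$, gives
$$\mathbb E'Z-\mathbb EZ\ge G(\sigma)-\frac{2nB}{17}\ge\frac{nB}6,\qquad \mathbb EZ^2+\mathbb E'Z^2\le G(\sigma)^2+\frac{4nB}{17}\le nB .$$

Let $p$ and $p'$ be the densities of the full transcript, including payments, with respect to a common measure. By the Cauchy–Schwarz inequality and the bound $\int(\sqrt p-\sqrt{p'})^2\le\mathrm{KL}(p\|p')$,
$$(\mathbb E'Z-\mathbb EZ)^2\le\int Z^2(\sqrt p+\sqrt{p'})^2\int(\sqrt p-\sqrt{p'})^2\le2nB\cdot\mathrm{KL}(p\|p').$$
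The bids are the same in both instances. So the divergence decomposition for bandits [13, Lemma 15.1] gives
$$\mathrm{KL}(p\|p')=-\tfrac12\ln(1-4\sigma^2)\,\mathbb EN_i=O(B^2\mathcal R_0/k).$$
Combining the last three displays gives $\mathcal R_0=\Omega(kn/B)$, which is (12).

For the first claim, recall that every algorithm has worst-case regret $\Omega(\sqrt{kT})$ on Bernoulli bandits with $2\le k\le T$ [2]. This settles $m=1$, and it shows that $\mathcal L=\Omega(R)$. Now let $m\ge2$. If $B>1/40$, then $R=\Omega(T/\ln T)$, which suffices because $k\le T$. Otherwise $R\ge\mathcal R_0$ and (12) give $R^2=\Omega(mkT/\ln T)$ or $R^3=\Omega(kT^2/\ln^2T)$. □

**Note:** Thompson sampling has regret $O(k\ln T)$ on the easy instance. By (12), an admissible mechanism that is truthful for concave quadratic utilities and has $\mathcal L\le T^{1-\delta}$, for a fixed $\delta\in(0,1)$, has regret $\Omega(kT^\delta/\ln T)$ there for large $T$. Under such a worst-case guarantee, the logarithmic regret that [10] obtains for myopic agents cannot extend to foresighted agents who care about variance. Also, the proof uses overpayment only to bound $\mathbb Eu(1)$. For mechanisms that leave no rent to a bid of 1, Theorem 4 holds with worst-case welfare regret in place of $\mathcal L$.

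Table 2 compares MMM with the earlier approaches.

| | TSM-R [10] | Resampling [3] | Explore-then-commit [4, 6] | MMM |
|---|---|---|---|---|
| Agents | Myopic | Foresighted | Foresighted | Foresighted |
| Utilities covered | Any increasing, within a round | Linear | Any increasing | $\Phi_m$ |
| Welfare regret for fixed $k$ | Logarithmic on each instance | $\tilde O(\sqrt T)$ | $\tilde O(T^{2/3})$ | $\tilde O(\sqrt{mT})$ |

Table 2: Guarantees of the different mechanisms

## 5. SUMMARY AND FUTURE WORK

This paper has determined, up to logarithmic factors, the optimal loss of admissible bandit procurement for foresighted $m$-moment agents who bid once. The loss grows as $\sqrt{mkT}$ until it meets the explore-then-commit rate. The center does not need to compute the truthful payments, or to insure the agents. It is enough to reproduce the moments that the agents care about, and rare well-informed runs can do so. On a grid of costs, logarithmically many moments suffice for bounded analytic families of utilities.

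MMM establishes a rate and is not a practical design. Its logarithmic factors are large, condition (2) requires an enormous horizon, and we have not bounded the running time of Step 2. A simple mechanism for $m=2$ would be valuable. It also remains open whether the same rate can be attained with payments in every round, with agents who revise their bids, or with Thompson sampling in place of elimination.

## REFERENCES

[1] A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. In *FOCS*, 2001.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[3] M. Babaioff, R. D. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 62(2), 2015.

[4] M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 43(1), 2014.

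[5] Y. Chen, S. Feng, and S. Zhao. Contextual procurement auctions with bandit learning. arXiv:2607.05813, 2026.

[6] N. R. Devanur and S. M. Kakade. The price of truthfulness for pay-per-click auctions. In *ACM EC*, 2009.

[7] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[8] S. Dughmi and Y. Peres. Mechanisms for risk averse agents, without loss. arXiv:1206.2957, 2012.

[9] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

[10] G. Ghalme, S. Jain, S. Gujar, and Y. Narahari. Thompson sampling based mechanisms for stochastic multi-armed bandit problems. In *AAMAS*, 2017.

[11] M. Hoefer, T. Kesselheim, and B. Vöcking. Truthfulness and stochastic dominance with monetary transfers. *ACM Transactions on Economics and Computation*, 4(2), 2016.

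[12] K. Kandasamy, J. E. Gonzalez, M. I. Jordan, and I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. *Journal of Machine Learning Research*, 24, 2023.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2), 2002.

[15] R. B. Myerson. Optimal auction design. *Mathematics of Operations Research*, 6(1), 1981.

[16] K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. In *ITCS*, 2012.

[17] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

[18] C. A. Wilkens and B. Sivan. Single-call mechanisms. In *ACM EC*, 2012.
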